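# A SHARP LOWER BOUND ON LINEAR SOLVES FOR RANDOMIZED NEWTON-TYPE METHODS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We determine, up to a constant factor and in high dimension, how many linear problems must be solved to minimize

$$f(u)=\tfrac12\langle Au,u\rangle-\langle b,u\rangle+\|u\|_1,\qquad u\in\mathbb R^n, \tag{1}$$

where $A$ is symmetric with spectrum in $[1/\kappa,1]$. Suppose that a method reaches $A$ only through products and exact solutions of systems $(A+V)x=g$. It may choose any $g$ and any positive semidefinite $V$, at random and in the light of all earlier answers. All other computation is free.

We show that relative error $\varepsilon$ in the energy norm requires at least $\frac16\sqrt\kappa\log\frac1{2\varepsilon}-2$ such operations. This holds for large $n$, $8\le\kappa\le n^c$ and $n^{-c}\le\varepsilon\le\frac12$, where $c$ is a small absolute constant. The accelerated gradient method attains this order using products alone. In this range, therefore, Newton steps, barriers, reweighting and random sketching cannot improve its worst case by more than a constant factor. In particular, no bound polylogarithmic in $n$, $\kappa$ and $1/\varepsilon$ is possible.

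The question comes from Daniel's complementary principle [10], which extends work of Bellman [6] and Shampine [16]. It bounds $\min f$ from below by minimizing one quadratic functional, whose operator $P_w$ is left to the user. Daniel's examples contrast a fixed operator with Newton's, and raise the question of when the latter is worth its cost. Our model allows every operator $P_w=A+V$ with $V\succeq0$.

The number of linear solves is now a standard measure for interior point and reweighting methods [1, 12, 18]; the method of [12] is randomized. The lower bounds of [3, 17] apply to particular families of interior point methods. Those of [8, 15] cover randomized methods that use products, but their hard problems are finished by one solve. Those of [2, 4] hide the nonlinearity, which here is known. We know of no earlier lower bound for all randomized methods that are allowed these solves.

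We borrow the tridiagonal chain of [14], the idea of a random chain that parallel queries cannot skip [13], Gaussian conditioning as in [7, 8], and the planting of a vector in a Gaussian subspace [11]. The new ingredient is a chain whose links cancel in every linear problem until the nonlinearity has been used to locate them.

## 2. THE MAIN THEOREM

Let $\hat u$ minimize (1) and write $\|u\|_A^2=\langle Au,u\rangle$. A *query* is a triple $(S,V,g)$ consisting of a subspace, a symmetric matrix and a vector. It is *proper* if $A+V\succeq I/(2\kappa)$ on $S$, as is always the case when $V\succeq0$. A *$\delta$-accurate answer* is a pair $(x,y)$ with

$$x\in S,\qquad y+Vx-g\perp S,\qquad \|y-Ax\|\le\delta\|x\|. \tag{2}$$

For $\delta=0$ this says that $x$ minimizes $\frac12\langle(A+V)x,x\rangle-\langle g,x\rangle$ over $S$ and that $y=Ax$. Taking $S$ to be a line gives a product, and taking a coordinate subspace gives an active set step.

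A *$\delta$-accurate solver* gives such answers to proper queries and arbitrary answers to the others. It may use the history and its own random numbers. A *method* is any measurable randomized rule that is given $n,\kappa,b$, makes queries, and returns a vector $u$. In a *round*, several queries are submitted together.

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $8\le\kappa\le n^c$ there are a probability distribution on problems (1) and an $\exp(-n^c)$-accurate solver such that, whenever*

$$n^{-c}\le\varepsilon\le\tfrac12,\qquad k+2\le\tfrac16\sqrt\kappa\,\log\tfrac1{2\varepsilon}, \tag{3}$$

*every method that makes $k$ rounds of at most $n^c$ queries has $\|u-\hat u\|_A>\varepsilon\|\hat u\|_A$ with probability at least $1-1/n$.*

Below, $C$ denotes absolute constants that do not depend on $c$, and $\|\cdot\|_F$ is the Frobenius norm. We need one probabilistic estimate.

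**Lemma.** *Let $K,T\ge2$. Let $(\rho_i,w_i)\in\mathbb R\times\mathbb R^M$, $1\le i\le n$, be independent. Suppose that each coordinate has $L^p$ norm at most $K\sqrt p$ for all $p\ge1$, and that*

$$|E\rho_i|\le n^{-1/2},\qquad\|\operatorname{Cov}(\rho_i,w_i)\|\le n^{-1/2},\qquad\operatorname{Cov}(w_i)\succeq\tfrac12I .$$

*Let $x=x_0+Fw$, where $x_0\in\mathbb R^n$ and the $n\times nM$ matrix $F$ are fixed and $\|F\|_F\le e^T$. Then, with $\Lambda=(KMT)^C$, the inequality $|\langle\rho,x\rangle|\le\Lambda(\|x\|+1)$ fails with probability at most $\Lambda e^{-T}$.*

Proof: For martingale differences $d_i$ and $p\ge2$, Burkholder's inequality [9] gives $\|\sum d_i\|_p\le p(\sum\|d_i\|_p^2)^{1/2}$. Let $X$ list all the centered coordinates. Apply the inequality once to a linear form in $X$. For a quadratic form, apply it once to the terms involving a single index $i$ and twice to each of the two triangular parts. Markov's inequality with $p=T$ then gives a $Q=(KMT)^C$ such that, for fixed $a$ and $H$, each of

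$$|\langle a,X\rangle|\le Q\|a\|,\qquad|\langle HX,X\rangle-E\langle HX,X\rangle|\le Q\|H\|_F \tag{4}$$

fails with probability at most $e^{-T}$.

By changing $x_0$ we may assume $Ew=0$. We build a subspace $U$, starting from the span of $x_0$. Let $\Pi$ project onto $U^\perp$ and put $H=\Pi F$. As long as $\|H\|_F>1$ and $\|H\|>\|H\|_F/(4Q)$, add to $U$ a leading left singular vector of $H$. Each addition multiplies $\|H\|_F^2$ by at most $1-1/(16Q^2)$, so we stop with $\dim U\le32Q^2T+2$. Now

$$\langle\rho,x\rangle=\langle(I-\Pi)\rho,x\rangle+\langle\rho,Hw\rangle .$$

Since $\|E\rho\|\le1$, (4) bounds the first term by $(Q+1)\sqrt{\dim U}\,\|x\|$. The second term has mean at most $\|H\|_F$ in modulus, by the covariance hypothesis and the Cauchy–Schwarz inequality. Hence (4) bounds it by $(2Q+1)\|H\|_F$.

If $\|H\|_F\le1$ we are done. Otherwise $\|H^TH\|_F\le\|H\|_F^2/(4Q)$, while $E\|Hw\|^2\ge\frac12\|H\|_F^2$. So (4) gives $\|x\|^2\ge\|Hw\|^2\ge\frac14\|H\|_F^2$. We have used (4) at most $\dim U+3$ times.

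Q.E.D.

Proof of Theorem 1: Put $N=\lceil n^c\rceil$. We choose $c$ so small, and then $n_0$ so large, that $N^C\le n^{1/100}$ and $n^C\le e^N$ for the finitely many constants $C$ that occur. Note that $k+1\le N$. We may fix the random numbers of the method.

*Step 1. The problem.* Put $D=N^2$, $s=N^{10}$, $d=\lceil n^{3/4}\rceil$ and $\mu=2/\kappa$. Take random vectors $\xi_t,\zeta_t\in\mathbb R^n$, $1\le t\le D+1$, with all entries independent. An entry of $\zeta_t$ is a random sign. An entry of $\xi_t$ is $s$ or $-s$ with probability $1/(2s^2)$ each, and is zero otherwise. Let

$$p_t=\tfrac12(\xi_{t+1}+\zeta_{t+1}-\xi_t+\zeta_t),\qquad1\le t\le D .$$

In each row the entries of the $p_t$ have variance one and are *uncorrelated*, because the contributions of $\xi$ and $\zeta$ cancel.

Let $G$ be an independent $n\times d$ standard Gaussian matrix. Define $\theta\in(0,1)$ by $(1-\theta)^2=16\mu\theta$, and put

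$$A=\mu I+\frac1{4n}\Big(\sum_tp_tp_t^T+GG^T\Big),\qquad b=\beta\xi_1,\qquad\beta=\frac{1-\theta}{16\theta}.$$

We have $\theta\ge\frac16$ and $e^{-6/\sqrt\kappa}\le\theta\le1-2/\sqrt\kappa$. Hence $1/N\le\beta\le1$ and $\theta^D\le e^{-N}$.

Put $u^\circ=\sum_{t=1}^{D+1}\theta^{t-1}\xi_t$. Let $\mathcal G$ be the event that:

- all inner products among the $\xi_t,\zeta_t$ are within $n^{2/3}$ of their means;
- $\|\xi_t\|_1\le2n/s$ for all $t$;
- $\|G\|^2\le1.1n$ and $\|G^Tu^\circ\|\le2\sqrt d\,\|u^\circ\|$.

By Hoeffding's inequality and the usual Gaussian bounds, $\mathcal G$ fails with probability at most $n^{-3}$. On $\mathcal G$ the spectrum of $A$ lies in $[2/\kappa,0.8]$. Off $\mathcal G$ the distribution in the theorem uses $I/2$ in place of $A$.

On $\mathcal G$,

$$\frac{\langle p_t,u^\circ\rangle}{4n}=-\frac{(1-\theta)\theta^{t-1}}8+O(N^Cn^{-1/3}). \tag{5}$$

Insert the leading terms in $Au^\circ$. The coefficient of $\xi_1$ is $\beta$, and those of $\xi_2,\dots,\xi_D$ vanish by the choice of $\theta$. The coefficients of the $\zeta_t$ have absolute sum at most $\frac18$. Hence

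$$Au^\circ=b-y^\circ+\Delta,\qquad\|y^\circ\|_\infty\le1,\qquad\|\Delta\|\le N^Cn^{3/8}.$$

The vector $\hat y=b-A\hat u$ satisfies $\|\hat y\|_\infty\le1$ and $\langle\hat y,\hat u\rangle=\|\hat u\|_1$. Therefore

$$\|\hat u-u^\circ\|_A^2=\langle y^\circ-\hat y-\Delta,\hat u-u^\circ\rangle\le2\|u^\circ\|_1+\|\Delta\|\,\|\hat u-u^\circ\| .$$

Since $\|u^\circ\|_1\le nN^{-9}$, we obtain $\|\hat u-u^\circ\|_A^2\le nN^{-8}$ and $\|u^\circ\|_A^2=\beta n+O(nN^{-9})$. Thus

$$\|\hat u-u^\circ\|_A\le N^{-3}\sqrt{\beta n},\qquad\|\hat u\|_A=(1+O(N^{-3}))\sqrt{\beta n}. \tag{6}$$

We shall prove that, with probability at least $1-n^{-2}$, the event $\mathcal G$ holds and the output satisfies

$$|\langle p_t,u\rangle|\le N^Cn^{1/6}\|u\|\qquad\text{for all }t>k+1. \tag{7}$$

To see that this suffices, put $|u|^2=\frac1{4n}\sum_{t>k+1}\langle p_t,u\rangle^2$, so that $|u|\le\|u\|_A$. By (5),

$$|u^\circ|^2=\beta n\,\frac{\theta^{2k+3}}{1+\theta}+O(N^Cn^{2/3}).$$

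By (3) we have $\theta^{k+2}\ge2\varepsilon$, so $|u^\circ|\ge1.4\,\varepsilon\sqrt{\beta n}$. We may assume $\|u-\hat u\|_A\le\|\hat u\|_A$, and then (7) gives $|u|^2\le N^Cn^{1/3}$. With (6) we conclude that

$$\|u-\hat u\|_A\ge|u^\circ|-|u|-\|\hat u-u^\circ\|_A\ge1.3\,\varepsilon\|\hat u\|_A . \tag{8}$$

*Step 2. A solve as a linear iteration.* Consider a query $(S,V,g)$. If $V+2I\succeq I$ on $S$, let $R$ be the inverse of the compression of $V+2I$ to $S$, extended by zero. Otherwise let $R=0$. The first case holds for every proper query, and always $\|R\|\le1$. If $Rg=0$, answer $(0,0)$. Otherwise scale $g$ so that $\|Rg\|=1$, and scale the answer back afterwards.

Put $\omega=e^{-N^2}$. Starting from $x^0=Rg$, take $N^3$ steps of

$$x^{i+1}=Rg+R(2x^i-y^i),$$

where $y^i$ is an approximation to $Ax^i$, constructed in Step 3, with error at most $n^C\omega$. After the last step answer $x=x^{i+1}$, $y=y^i+2(x^{i+1}-x^i)$. If an iterate has norm above $n$, answer $(0,0)$ instead.

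Suppose that the query is proper. The matrix $R(2I-A)$ is self-adjoint for the inner product $\langle(2I-A)\,\cdot,\cdot\rangle$, whose norm is within a factor $\sqrt2$ of the Euclidean one. Its nonzero eigenvalues are quotients

$$\frac{\langle(2I-A)x,x\rangle}{\langle(2I-A)x,x\rangle+\langle(A+V)x,x\rangle},\qquad x\in S,$$

so they lie in $[0,1-1/(5\kappa)]$. The exact solution therefore has norm between $\frac13$ and $8\kappa$, and no iterate has norm above $n$. The last two iterates are within $n^Ce^{-N^2/5}$ of the exact solution. The first two conditions of (2) hold by construction, and the third holds with $\delta=e^{-N}$.

*Step 3. The products.* We regard the output $u$, normalized, as one last product, requested in round $k+1$. There are then at most $q=N^5$ products in all. Call a number *recordable* if it is a multiple of $\omega^2$ of modulus at most $\omega^{-2}$.

The solver keeps orthonormal vectors $e_1,e_2,\dots$ in $\mathbb R^n$ and $\psi_1,\psi_2,\dots$ in $\mathbb R^d$. It also keeps vectors $\tilde e_l$ with the same successive spans as the $e_l$ and with $\|\tilde e_l-e_l\|\le\omega$. Suppose that in round $r$ it needs $Ax$, where $\|x\|\le n$. If $x$ is at distance at least $\omega$ from the span of $e_1,\dots,e_{j-1}$, it first creates a new index $j$ as follows.

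Let $e_j$ be the normalized component of $x$ orthogonal to that span. It is a combination of $x,\tilde e_1,\dots,\tilde e_{j-1}$ with coefficients at most $2n/\omega$. Rounding these to recordable numbers gives $\tilde e_j$. Define $\psi_j$ and the numbers $\phi_{lj}$ by Gram–Schmidt:

$$G^Te_j=\sum_{l\le j}\phi_{lj}\psi_l,\qquad\phi_{jj}>0 .$$

Let $z_j$ be $G\psi_j$ with its component in the span of $e_1,\dots,e_j$ replaced by an independent standard Gaussian vector in that span. Then $\phi_{lj}=\langle z_l,e_j\rangle$ for $l<j$. For each $t>r$ put

$$\rho_{jt}=p_t-\sum_{l<j}\alpha_{lt}z_l,\qquad\alpha_{jt}=\frac{\langle\rho_{jt},e_j\rangle}{\phi_{jj}}\ \text{ rounded to a multiple of }\omega^2. \tag{9}$$

The construction *stops* if $\phi_{jj}<\sqrt d/2$, if $\|z_j\|>n$, if some $|\alpha_{jt}|>n^{-1/3}$, or if a required number is too large to be recordable. From (9),

$$\langle p_t,e_j\rangle=\sum_{l\le j}\phi_{lj}\alpha_{lt}+O(\omega^2\phi_{jj}),\qquad t>r. \tag{10}$$

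Define

$$Y_l^r=z_l+\sum_{t>r}\alpha_{lt}p_t .$$

On $\mathcal G$ we have $|\phi_{lj}|\le2\sqrt n$. So for every index $j$ created so far, (10) gives

$$4nAe_j=4n\mu e_j+\sum_{t\le r}\langle p_t,e_j\rangle p_t+\sum_{l\le j}\phi_{lj}Y_l^r+\sum_{l\le j}\phi_{lj}(G\psi_l-z_l)+O(n^C\omega).$$

The last sum lies in the span of $e_1,\dots,e_j$. Since $x$ is now within $\omega$ of the span of all the $e_l$, the product $Ax$ is within $n^C\omega$ of a combination of

$$p_1,\dots,p_r,\qquad\text{the }Y_l^r,\qquad\text{the }\tilde e_l,$$

with coefficients at most $n^C$. The solver rounds these coefficients to recordable numbers and uses the resulting combination.

If the construction stops, or $\mathcal G$ fails, or the limits of $N$ rounds and $N$ queries per round are exceeded, the actual solver answers exactly. It is therefore always accurate. From here on we study the construction itself, run without regard to $\mathcal G$.

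The construction uses $G$ only through the vectors $G^Te_l$ and $G\psi_l$. Condition on all $\xi_t,\zeta_t$ and on everything computed before index $j$ is created. By induction, the block of $G$ orthogonal to the earlier $e_l$ and $\psi_l$ is still standard Gaussian. So $\phi_{jj}^2$ is a $\chi^2$ variable with $d-j+1$ degrees of freedom, and $z_j$ is standard Gaussian. Completing the sequence with independent vectors if necessary, we find that **$z_1,\dots,z_q$ are independent standard Gaussian vectors, independent of the $\xi_t,\zeta_t$.** The first two stopping conditions occur with probability at most $n^{-3}$, and on $\mathcal G$ the last cannot occur before the others.

*Step 4. The numbers $\alpha_{jt}$ stay small.* The *record* is the list of all rounded numbers and all yes-or-no decisions of the construction. It has at most $N^{13}$ bits. Put $T=N^{14}$.

Fix a possible record, ending in round $r$ just as $\tilde e_j$ is formed, in which all $|\alpha_{lt}|\le n^{-1/3}$. Fix also $t>r$. Replay the construction, reading every number and decision from this record. The replay is defined whether or not the record is the true one, and it uses only the vectors $\xi$, $\zeta$ and $z$.

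Call an index $l<j$ *old* if it was created before round $r$, and *new* otherwise. Let $\mathcal F$ be generated by $\xi_1,\zeta_1,\dots,\xi_r,\zeta_r$ and the old $Y_l^{r-1}$. The earlier rounds of the replay are $\mathcal F$-measurable, and hence so are the queries of round $r$. Put $v=(\xi_{r+1}+\zeta_{r+1})/\sqrt2$. Then $p_r-v/\sqrt2$ is $\mathcal F$-measurable, and $Y_l^r=Y_l^{r-1}-\alpha_{lr}p_r$ for old $l$.

Within round $r$ the replay only forms combinations with fixed coefficients and multiplies by $\mathcal F$-measurable matrices $R$. Consequently

$$\tilde e_j=x_0+Fw,$$

where $w$ lists $v$ and the new $Y_l^r$, and $x_0$ and $F$ are $\mathcal F$-measurable. There are $O(q)$ operations, each of which enlarges norms by a factor at most $e^{3N^2}$. So $\|F\|_F\le e^T$.

We check the other hypotheses of the Lemma for $\rho=\rho_{jt}$, conditionally on $\mathcal F$. The rows remain independent, so fix one and suppress its index. Let $\chi$ list its entries of $\xi_{t'},\zeta_{t'}$ for $t'>r$. Before conditioning, $\chi$ is symmetric, has identity covariance, and satisfies $\|\chi\|\le N^C$. We can write $p_t=\langle\pi,\chi\rangle$ with $\|\pi\|=1$.

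After its known part is subtracted, an old $Y_l^{r-1}$ becomes $Y_l'=z_l+\langle a_l,\chi\rangle$. Since $p_t$ is uncorrelated with $v$ and with the other $p_{t'}$,

$$\langle\pi,a_l\rangle=\alpha_{lt},\qquad\|a_l\|\le Dn^{-1/3}.$$

Except on an $\mathcal F$-event of probability at most $e^{-T}$, all $|Y_l'|\le T$ in all rows. Put $h=\sum_{\rm old}Y_l'a_l$ and $\epsilon_0=N^Cn^{-2/3}$. The conditional density of $\chi$ with respect to its original law is proportional to

$$\exp\Big(\langle h,\chi\rangle-\tfrac12\sum_{\rm old}\langle a_l,\chi\rangle^2\Big),$$

and so equals $1+\langle h,\chi\rangle+O(\epsilon_0)$. The third moments of $\chi$ vanish by symmetry, and $\|h\|^2=O(\epsilon_0)$. Hence

$$E(\chi\mid\mathcal F)=h+O(\epsilon_0),\qquad\operatorname{Cov}(\chi\mid\mathcal F)=I+O(\epsilon_0).$$

Substituting $z_l=Y_l'-\langle a_l,\chi\rangle$ for old $l$ in (9) gives

$$\rho=\langle\pi,\chi-h\rangle-\sum_{\rm new}\alpha_{lt}z_l+O(\epsilon_0).$$

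The new $z_l$ are independent of $\mathcal F$ and $\chi$. Conditionally on $\mathcal F$, therefore,

$$E\rho=O(\epsilon_0),\qquad\operatorname{Cov}(\rho,v)=O(\epsilon_0),\qquad\operatorname{Cov}(\rho,Y_l^r)=\alpha_{lt}-\alpha_{lt}+O(\epsilon_0)\quad(l\text{ new}).$$

Also $\operatorname{Cov}(w)=I+O(\epsilon_0)$, and the moment condition holds with $K=N^C$. Since $N^Cn^{-2/3}\le n^{-1/2}$, the Lemma applies. It shows that

$$|\langle\rho_{jt},\tilde e_j\rangle|\le N^C(\|\tilde e_j\|+1) \tag{11}$$

fails in the replay with probability at most $N^Ce^{-T}$.

Sum over all records and all $t$. Except with probability $e^{-N}$, (11) holds in every replay, and in particular in the true run. There $\|\tilde e_j-e_j\|\le\omega$, so unless one of the first two stopping conditions occurs, (9) gives

$$|\alpha_{jt}|\le N^Cd^{-1/2}\le n^{-1/3}.$$

Thus, with probability at least $1-n^{-2}$, the event $\mathcal G$ holds and the construction never stops. The normalized output then lies within $\omega$ of the span of the $e_j$. By (10), $|\langle p_t,e_j\rangle|\le3qn^{1/6}$ for $t>k+1$. This proves (7).

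Q.E.D.

**Remarks:**

i) The order of the bound is sharp. Started at $0$, the accelerated proximal gradient method uses one product per step and satisfies
$$f(u_k)-f(\hat u)\le(1-\kappa^{-1/2})^k\Big(f(0)-f(\hat u)+\frac{\|\hat u\|^2}{2\kappa}\Big)$$
[5, Theorem 10.42]. Here $f(0)-f(\hat u)=\frac12\|\hat u\|_A^2$ and $f(u)-f(\hat u)\ge\frac12\|u-\hat u\|_A^2$. So $\lceil\sqrt\kappa\log(2/\varepsilon^2)\rceil$ exact products suffice.

ii) The constant $c$ is small, and we have not tried to improve it. The bound is sharp in $\kappa$ and $\varepsilon$, but as a power of $n$ it falls far short of the $\sqrt n$ of interior point methods.

iii) The theorem concerns locating $\hat u$, not merely guessing the number $\min f$. It also says nothing about matrices that obey a maximum principle, as in the examples of [10] and in [18].

iv) One might hope that exact answers carry information in their last digits. For queries made one at a time, the next theorem shows that this does not help.

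**Theorem 2.** *Let $c$ be as in Theorem 1, let $n$ be sufficiently large, and let $8\le\kappa\le n^c$. There is a probability distribution on problems (1) such that, whenever (3) holds, every method that makes $k$ queries with $V\succeq0$ and receives exact answers has $\|u-\hat u\|_A>\varepsilon\|\hat u\|_A$ with probability at least $1-1/n$.*

Proof: Call a symmetric matrix *GOE* if its density is proportional to $\exp(-\frac14\operatorname{tr}Z^2)$. Draw $A,b$ as above and use $A'=A+\sigma Z$, where $Z$ is an independent GOE matrix. Here $\sigma=n^{-C_1}$, and $C_1$ is large compared with the constants $C$ below.

Except with negligible probability $\|Z\|\le n$. On $\mathcal G$ the spectrum of $A'$ then lies in $[1/\kappa,1]$, and by strong convexity the minimizer moves by at most $\kappa n\sigma\|\hat u\|$. On the exceptional events use $I/2$ instead. By (8), it suffices to imitate exact answers for $A'$, within $n^{-2}$ in total variation, using one query for $A$ per answer. The solver of Theorem 1 is $\sigma^3$-accurate, and that is all we shall use.

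Fix $A,b$ in $\mathcal G$. After some queries, let $X$ be the span of the answers $x$. The answers determine $A'$ on $X$, so the only unknown part of $A'$ is its compression $B$ to $X^\perp$. Let $B_0$ be the compression of $A$. We prove the following by induction, with an error $n^C\sigma$ in total variation per query: the answers can be imitated, and given the answers, $B=B_0+\sigma Z$ with $Z$ a GOE matrix on $X^\perp$.

*Reduction of a query.* Write the next answer as $x'+z$ with $x'\in X$ and $z\in X^\perp$, and minimize first over $x'$. It remains to minimize $\frac12\langle(B+W)z,z\rangle-\langle h,z\rangle$ over a subspace $S'$ of $X^\perp$, where $S'$, $W$ and $h\in S'$ are known. If $h=0$, nothing new is learned, so suppose $h\ne0$. Since $V\succeq0$ and $\|x'+z\|\ge\|z\|$, we have $B_0+W\succeq\frac3{2\kappa}I$ on $S'$, outside the negligible event above.

Form $R$ from $S'$ and $W$ as in Step 2, and put $\eta=(B-2I)z$. Then $z=R(h-\eta)$ and $Bz=\eta+2z$, so $\eta$ determines the whole answer. The affine map

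$$L\eta=\eta+(2I-B_0)R(h-\eta)$$

satisfies $L\eta=\sigma Zz$. By the eigenvalue bound of Step 2, its linear part $L_0$ and $L_0^{-1}$ have norms at most $8\kappa$.

*The law of the exact answer.* For the analysis, scale $h$ so that the solution $z_0$ for $B=B_0$ has norm one. Then

$$z=z(Z)=(I+\sigma EZ)^{-1}z_0,$$

where $E$ inverts $B_0+W$ on $S'$, so that $\|E\|\le\kappa$. Let $\mathcal R$ be the plane rotation taking $z_0$ to $z/\|z\|$. Define a symmetric matrix $\Psi(Z)$ by two requirements: $\Psi(Z)z_0=Zz$, and its compression to $z_0^\perp$ is that of $\mathcal R^TZ\mathcal R$.

On the ball $\|Z\|_F\le n^2$, the map $\Psi-\mathrm{id}$ and its derivative are $O(n^C\sigma)$. Thus $\Psi$ is injective there, and by the change of variables formula the law of $\Psi(Z)$ is within $n^C\sigma$ of GOE.

For a GOE matrix, the image of $z_0$ and the compression to $z_0^\perp$ are independent. The former has law $\Gamma=\mathcal N(0,I+z_0z_0^T)$, and the latter is GOE. Moreover $\mathcal R$ is a function of $\eta$. Up to the stated error, then, $L\eta/\sigma$ has law $\Gamma$, and given $\eta$ the compression of $Z$ to $z^\perp$ is GOE.

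*The imitation.* Draw a fresh GOE matrix $\tilde Z$ and a fresh standard Gaussian vector $w$, both on $X^\perp$. Submit the query $(S',W+\sigma\tilde Z,h)$, which is proper except with negligible probability, and receive $(\tilde z,\tilde y)$. With $\Pi$ the projection onto $X^\perp$, put

$$\tilde\eta=\Pi\tilde y+\sigma\tilde Z\tilde z-2\tilde z+\sigma^2\|\tilde z\|\,w,$$

and form the answer from $\tilde\eta$ in place of $\eta$. By (2) we have $\tilde z=z(\tilde Z)+O(n^C\sigma^3)$ and

$$L\tilde\eta=\sigma\tilde Z\,z(\tilde Z)+O(n^C\sigma^3)+\sigma^2\|\tilde z\|L_0w,\qquad\|\tilde z\|=1+O(n^C\sigma),$$

where the error terms do not involve $w$.

Condition on everything except $w$. The last term is then Gaussian of scale $\sigma^2$. Deleting the middle term and the factor $\|\tilde z\|$ therefore changes the law by at most $n^C\sigma$. In what remains, the first term divided by $\sigma$ has law within $n^C\sigma$ of $\Gamma$. Adding the independent vector $\sigma L_0w$ changes $\Gamma$ by at most $n^C\sigma$. Hence $\tilde\eta$ and $\eta$ have the same law up to this error, which completes the induction.

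The total error is at most $kn^C\sigma\le n^{-2}$. By (8), the conclusion holds even with $1.2\,\varepsilon$ in place of $\varepsilon$.

Q.E.D.

## 3. EXAMPLES

We apply Theorem 2 to the complementary principle itself and to interior point methods. In both examples $n,\kappa,\varepsilon,k$ are as in that theorem.

A) To have a smooth functional, replace $\|u\|_1$ by $\sum_i(\tau^2+u_i^2)^{1/2}$ with $\tau=N^{-10}$. This changes $f$ by at most $n\tau$, so it moves $\hat u$ by at most $\sqrt{2n\tau}$ in the energy norm. The margin in the proof of Theorem 2 absorbs this change.

Given $w$ and $P_w=A+V$ with $V\succeq0$, the complementary value $f^*(w)$ of [10] is the minimum over $v$ of

$$m(v)=f(w)+\langle\nabla f(w),v-w\rangle+\tfrac12\langle P_w(v-w),v-w\rangle .$$

The minimizer $v_w$ costs one query. The hypotheses of [10] ensure that $m(\hat u)\le f(\hat u)$, and whenever this is so,

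$$f(\hat u)-f^*(w)\ge m(\hat u)-m(v_w)\ge\tfrac12\|\hat u-v_w\|_A^2 .$$

Let $w$ and $V$ be chosen in any way from $k-1$ earlier solves, subject to this inequality. Then with probability at least $1-1/n$,

$$f(\hat u)-f^*(w)>\tfrac12\varepsilon^2\|\hat u\|_A^2 .$$

The same bound holds for $f(u)-f(\hat u)$. Thus the upper and the lower estimate of the minimum each require order $\sqrt\kappa\log(1/\varepsilon)$ solves.

B) The dual of (1) is the box constrained quadratic program

$$\text{minimize }\tfrac12\langle H(y-b),y-b\rangle\quad\text{subject to }\|y\|_\infty\le1,$$

where $H=A^{-1}$ has condition number at most $\kappa$. Its solution is $\hat y=b-A\hat u$.

A product with $H$ is one query. So is a Newton system $(H+V')y=g$ with $V'\succ0$, because $y=Ax$ where $(A+V'^{-1})x=V'^{-1}g$. Moreover

$$\|y-\hat y\|_H=\|A^{-1}(b-y)-\hat u\|_A,\qquad\|b-\hat y\|_H=\|\hat u\|_A .$$

After $k-1$ such operations, therefore, any randomized method has $\|y-\hat y\|_H>\varepsilon\|b-\hat y\|_H$ with probability at least $1-1/n$.

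Now take $\kappa=n^c$ and $\varepsilon=\frac14$. Any interior point method that reaches $H$ only through these operations needs $\Omega(n^{c/2})$ of them in the worst case. This is so whatever its barrier and step rule, and whether or not it estimates weights from random right-hand sides.
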